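# A short proof of uniform strong consistency for a kernel estimator of a repulsive finite-range pair interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Morsli's kernel estimator of the interaction function of a repulsive pairwise interaction point process of finite range $R$ in $\mathbb R^d$, $d\ge2$, with a misprint in its denominator corrected. The windows have volume at least of order $n^d$ and negligible edge effects, the kernel is Lipschitz with bounded support, and the bandwidths satisfy $b_n\to0$ and $(nb_n)^d/\log n\to\infty$. We prove almost sure uniform convergence on every compact set of continuity points inside the open ball of radius $R$. The proof rests on a short deviation inequality derived from the Georgii–Nguyen–Zessin formula. It uses no mixing, ergodicity, stationarity or Dobrushin condition. The original statement omits the factor $\log n$, and we show that it is false without it.

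**Keywords:** kernel estimator, Gibbs point process, Papangelou conditional intensity, innovation, uniform strong consistency.

## 1 Introduction

Pairwise interaction processes are standard models for regular point patterns in physics, forestry and ecology. Their interaction function $V$ often has to be estimated from one realization. Coeurjolly and Morsli [4] estimated the intensity parameter $\beta$ by comparing the number of isolated points with the vacant volume. Morsli [10] used isolated pairs to build a kernel estimator $\widehat V_n=\widehat J_n/\widehat C_n$ of $\beta V$. The main result of [10], its Theorem 1, asserts that this estimator is uniformly strongly consistent. An isotropic version appears in [11]. Heinrich and Liebscher [8] treated kernel estimators of product densities under absolute regularity, and Ba, Coeurjolly and Cuevas-Pacheco [1] estimated the interaction function by a basis expansion.

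The proof in [10] compares $\widehat J_n$ and $\widehat C_n$ with their expectations. To do so it uses mixing conditions, Dobrushin's uniqueness condition, Kahane–Khintchine inequalities in Orlicz spaces or a Marcinkiewicz–Zygmund inequality for random fields, and a spatial ergodic theorem.

We compare each sum with its random compensator instead. The two compensators contain the same vacant volume fraction, which cancels in the ratio, so we never need to know whether it converges. The difference between a sum and its compensator is an innovation in the sense of Baddeley et al. [2]. We bound it by a differential inequality for its Laplace transform. This device is taken from Chatterjee [3], who applied it to spin systems at all temperatures; here the Georgii–Nguyen–Zessin formula replaces his exchangeable pair. Consistency without mixing also has a parametric precedent in Comets [5]. The net and bracketing arguments below are classical, and a net is also used in [10].

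Theorem 1 of [10] cannot be proved exactly as printed, because it is false in that form. Three corrections are needed, concerning the denominator, the set of uniformity and the bandwidths. We explain each of them and prove the corrected theorem under otherwise weaker hypotheses. Our bandwidth condition cannot be weakened, and it is weaker than the one the argument of [10] requires. We do not treat the auxiliary rate theorems of [10].

Section 2 fixes notation and Section 3 defines the model and the estimator. Section 4 states the results, and Section 5 proves the consistency theorem. The Appendix contains the one comparison theorem that we quote and the counterexample for bandwidths.

## 2 Notation and basic tools

Let $d\ge2$. Configurations $\mathbf x$ are locally finite subsets of $\mathbb R^d$. We write $o$ for the origin, $B(\xi,r)$ for a closed ball and $|\Lambda|$ for volume. The symbol $\sum^{\neq}$ denotes a sum over ordered tuples of distinct points. For a tuple $z$, the notations $\mathbf x\cup z$ and $\mathbf x\setminus z$ mean that its points are added or removed. Put
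$$\Lambda^u=\Lambda\cap(\Lambda-u),\qquad\text{so that}\qquad |\Lambda^u|=|\Lambda\cap(\Lambda+u)|.$$
The letter $C$ denotes finite constants that do not depend on $n$, on $t$ or on the configuration.

We use the following *packing bound*. The number of points of $\mathbf x$ in a bounded set that have at most one other point of $\mathbf x$ within distance $R$ is bounded uniformly in $\mathbf x$. Indeed, a set of diameter $R$ contains at most two such points.

## 3 The model and its estimator

Let $\beta,R>0$, and let $V:\mathbb R^d\to[0,1]$ be measurable, even and equal to $1$ outside $B(o,R)$. Let $\mathbf X$ be any point process with Papangelou conditional intensity
$$\lambda(\xi,\mathbf x)=\beta\prod_{\eta\in\mathbf x\setminus\xi}V(\eta-\xi).\tag{3.1}$$
Set $\lambda(\xi,\eta,\mathbf x)=\lambda(\xi,\mathbf x)\lambda(\eta,\mathbf x\cup\xi)$. The Georgii–Nguyen–Zessin formula [6, 12] states that, for $k=1,2$ and measurable $h\ge0$,
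$$\mathbb E\sum_{z\in\mathbf X^k}^{\neq}h(z,\mathbf X\setminus z)=\mathbb E\int_{(\mathbb R^d)^k}h(z,\mathbf X)\lambda(z,\mathbf X)\,dz.\tag{3.2}$$
The case $k=1$ defines the conditional intensity, and the case $k=2$ follows by applying it twice. In particular $\mathbb E\,\#(\mathbf X\cap\Lambda)\le\beta|\Lambda|$.

Define
$$f(\xi,\eta,\mathbf x)=\mathbb 1\big(\mathbf x\cap(B(\xi,R)\cup B(\eta,R))=\emptyset\big),\qquad \bar C(o,t)=\mathbb E f(o,t,\mathbf X).$$
When $f(\xi,\eta,\mathbf x)=1$ and $\xi\ne\eta$, we have $\lambda(\xi,\eta,\mathbf x)=\beta^2V(\eta-\xi)$.

Given bounded Borel windows $\Lambda_n$, a kernel $K$ and bandwidths $b_n>0$, put $K_n(u)=b_n^{-d}K(u/b_n)$ and
$$\widehat J_n(t)=\sum_{\xi,\eta\in\mathbf X\cap\Lambda_n}^{\neq}\frac{\mathbb 1(\|\eta-\xi\|\le R)\,K_n(\eta-\xi-t)}{|\Lambda_n^{\eta-\xi}|}\,f(\xi,\eta,\mathbf X\setminus\{\xi,\eta\}),\tag{3.3}$$
$$\widehat C_n(t)=\frac1{|\Lambda_n^t|}\sum_{\xi\in\mathbf X\cap\Lambda_n}f(\xi,\xi+t,\mathbf X\setminus\xi).\tag{3.4}$$
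The estimator is $\widehat V_n=\widehat J_n/\widehat C_n$, taken to be $0$ where $\widehat C_n=0$.

**First correction.** Formula (3.6) of [10] puts the second ball at $t-\xi$ instead of $\xi+t$, and accordingly divides by $|\Lambda_n^{t-2\xi}|$. This is a misprint. The sum is meant to estimate $\beta\bar C(o,t)$, so the two centres must differ by $t$. Moreover, for $\Lambda_n=[-n/2,n/2]^d$ and $t\neq o$, the printed weight divides by zero on a set of volume of order $n^{d-1}$.

## 4 Uniform strong consistency

We use three conditions.

**Condition K.** The kernel $K$ is nonnegative and Lipschitz, vanishes outside some ball $B(o,\rho)$, and satisfies $\int K=1$.

**Condition W.** For some $c_0>0$ we have $|\Lambda_n|\ge c_0n^d$, and $|\Lambda_n^u|/|\Lambda_n|\to1$ uniformly in $\|u\|\le R$.

**Condition B.** We have $b_n\to0$ and $(nb_n)^d/\log n\to\infty$.

**Theorem 1.** *Let $\mathbf X$ have conditional intensity (3.1), and assume Conditions K, W and B. Let $K_0\subset\{t:\|t\|<R\}$ be compact, and suppose that $V$ is continuous at each point of $K_0$. Then*
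$$\sup_{t\in K_0}|\widehat V_n(t)-\beta V(t)|\longrightarrow0\quad\text{almost surely.}$$

The hypotheses of [10] on the kernel imply Condition K. Its requirement that the overlap volumes be $cn^d$, which can only be meant asymptotically, gives Condition W. Its smoothness hypothesis on $V\bar C(o,\cdot)$ gives the continuity of $V$. Indeed, $\bar C(o,\cdot)$ is positive by Proposition 4 of the Appendix, and it is continuous because
$$|\bar C(o,t)-\bar C(o,u)|\le\beta\,|B(t,R)\,\triangle\,B(u,R)|.$$

**Second correction.** The statement in [10] allows any compact $K_0$. However, if $\|t\|>R$, then $\widehat J_n(t)=0$ for large $n$ while $\beta V(t)=\beta$. On the sphere $\|t\|=R$, the indicator in (3.3) truncates the kernel. Nothing is lost by our restriction. Any number larger than a range of interaction is again a range, so any compact set is covered by computing the estimator with a large enough $R$.

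The third correction is the logarithm in Condition B, discussed in Section 4.3.

### 4.1 The numerator

Both parts of the estimator are controlled by one inequality.

**Lemma 1.** *Let $k\in\{1,2\}$, let $g\ge0$ be measurable, and put*
$$S(\mathbf x)=\sum_{z\in\mathbf x^k}^{\neq}g(z,\mathbf x\setminus z),\qquad A(\mathbf x)=\int g(z,\mathbf x)\lambda(z,\mathbf x)\,dz,\qquad M=S-A.$$
*Suppose that $S$ is bounded and $A\le v$. Suppose also that $|M(\mathbf x\cup z)-M(\mathbf x)|\le c$ whenever $z$ consists of distinct points outside $\mathbf x$ and $g(z,\mathbf x)>0$. Then*
$$\mathbb P(|M(\mathbf X)|\ge\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2}{4cv}\Big),\qquad 0<\varepsilon\le2v.$$

The compensator of $\widehat J_n$ is
$$A_n(t)=\beta^2\int_{B(o,R)}K_n(u-t)V(u)\widetilde C_n(u)\,du,\qquad \widetilde C_n(u)=\frac1{|\Lambda_n^u|}\int_{\Lambda_n^u}f(\xi,\xi+u,\mathbf X)\,d\xi .$$
Note that $0\le\widetilde C_n\le1$.

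**Proposition 1.** *Under the hypotheses of Theorem 1, $\sup_{t\in K_0}|\widehat J_n(t)-A_n(t)|\to0$ almost surely.*

### 4.2 The denominator

**Proposition 2.** *Under the hypotheses of Theorem 1, almost surely,*
$$\liminf_n\,\inf_{t\in K_0}\widehat C_n(t)>0\qquad\text{and}\qquad\sup_{t\in K_0}\ \sup_{\|u-t\|\le\rho b_n}|\beta\widetilde C_n(u)-\widehat C_n(t)|\to0 .$$

### 4.3 The bandwidth condition

**Third correction.** Theorem 1 of [10] asks only that $b_n\downarrow0$ and $nb_n\to\infty$. Its proof, however, uses error bounds of order at least $(\log n)^{1/2}/(b_n\sqrt n)^d$. These tend to zero only if $n^db_n^{2d}/\log n\to\infty$, which is stronger than Condition B. The next result shows that Condition B is exactly what is needed.

**Proposition 3.** *Let $\mathbf X$ be a Poisson process of intensity $\beta$, so that $V\equiv1$. Let $\Lambda_n=[-n/2,n/2]^d$, assume Condition K, and let the compact set $K_0\subset\{\|t\|<R\}$ have nonempty interior. If $b_n\to0$, $nb_n\to\infty$ and Condition B fails, then $\sup_{K_0}|\widehat V_n-\beta|$ does not tend to $0$, even in probability.*

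For example, take $b_n=(\log n)^{1/d}/n$ for $n\ge2$, a symmetric kernel, and a closed ball $K_0\subset\{0<\|t\|<R\}$. The process is ergodic and completely independent, and $\bar C(o,\cdot)$ is smooth near $K_0$. All the hypotheses in [10] hold with smoothness order $s=2$, yet the conclusion fails.

## 5 Proofs

In Sections 5.2–5.4, $n$ is so large that $nb_n\ge1$, that $K_0+B(o,\rho b_n)\subset B(o,R)$, and that $|\Lambda_n^u|\ge|\Lambda_n|/2$ for all $\|u\|\le R$.

### 5.1 Proof of Lemma 1

Let $m(\theta)=\mathbb Ee^{\theta M(\mathbf X)}$. This function is smooth because $M$ is bounded. Formula (3.2) with $h(z,\mathbf x)=g(z,\mathbf x)e^{\theta M(\mathbf x\cup z)}$ gives
$$m'(\theta)=\mathbb E\big[(S-A)e^{\theta M}\big]=\mathbb E\Big[e^{\theta M(\mathbf X)}\int g(z,\mathbf X)\lambda(z,\mathbf X)\Big(e^{\theta(M(\mathbf X\cup z)-M(\mathbf X))}-1\Big)dz\Big].$$
Since $|e^y-1|\le2|y|$ for $|y|\le1$, we obtain $|m'(\theta)|\le2cv|\theta|\,m(\theta)$ for $|\theta|\le1/c$. Hence $m(\theta)\le e^{cv\theta^2}$ on that interval. Markov's inequality with $\theta=\pm\varepsilon/(2cv)$ finishes the proof. ∎

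### 5.2 Proof of Proposition 1

Fix $t\in K_0$. Apply Lemma 1 with $k=2$ and $g(\xi,\eta,\mathbf x)=w(\xi,\eta)f(\xi,\eta,\mathbf x)$, where
$$w(\xi,\eta)=\mathbb 1(\xi,\eta\in\Lambda_n,\ \|\eta-\xi\|\le R)\,\frac{K_n(\eta-\xi-t)}{|\Lambda_n^{\eta-\xi}|}\le\frac C{(nb_n)^d}.$$
Then $S(\mathbf X)=\widehat J_n(t)$, and $S$ is bounded by the packing bound. The substitution $\eta=\xi+u$ gives $A(\mathbf X)=A_n(t)$ and $A\le\beta^2$.

Suppose that $g(\xi,\eta,\mathbf x)>0$. Then $\xi$ and $\eta$ are farther than $R$ from every point of $\mathbf x$. Adding them therefore changes no existing term of $S$, and increases $S$ by exactly $w(\xi,\eta)+w(\eta,\xi)$. The integrand of $A$ changes only at pairs contained in $B(\xi,3R)$, and by at most $\beta^2\sup w$. We may thus take $c=C/(nb_n)^d$, which gives
$$\mathbb P\big(|\widehat J_n(t)-A_n(t)|\ge\varepsilon\big)\le2e^{-\varepsilon^2(nb_n)^d/C},\qquad0<\varepsilon\le\beta^2.\tag{5.1}$$

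Take an $n^{-d-4}$-net of $K_0$ with $O(n^{d(d+4)})$ points. By Condition B, the bound (5.1) decays faster than every power of $n$. The Borel–Cantelli lemma shows that the maximum of $|\widehat J_n-A_n|$ over the net tends to $0$ almost surely.

It remains to pass from the net to $K_0$. By Markov's inequality and Borel–Cantelli, almost surely $\#(\mathbf X\cap\Lambda_n)\le n^2|\Lambda_n|$ for large $n$. Each point is the first member of at most one contributing pair in (3.3), and $K_n$ has Lipschitz constant at most $Cb_n^{-d-1}\le Cn^{d+1}$. So $\widehat J_n$ and $A_n$ eventually have Lipschitz constants at most $Cn^{d+3}$. Replacing $t$ by the nearest net point costs at most $C/n$. ∎

### 5.3 Proof of Proposition 2

For a bounded Borel set $D$, define
$$\mu_n(D)=\frac1{|\Lambda_n|}\int_{\Lambda_n}\mathbb 1\big(\mathbf X\cap(\xi+D)=\emptyset\big)\,d\xi,$$
$$\nu_n(D)=\frac1{|\Lambda_n|}\sum_{\xi\in\mathbf X\cap\Lambda_n}\mathbb 1\big((\mathbf X\setminus\xi)\cap(\xi+D)=\emptyset\big).$$
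Both decrease when $D$ grows. We claim that, for each fixed $D$, almost surely,
$$\liminf_n\mu_n(D)\ge e^{-\beta|D|},\tag{5.2}$$
$$\nu_n(D)-\beta\mu_n(D)\to0\qquad\text{if }D\supset B(o,R).\tag{5.3}$$

For (5.2), Proposition 4 lets us assume that $\mathbf X$ is contained in a Poisson process of intensity $\beta$. Replacing $\mathbf X$ by that process can only decrease $\mu_n(D)$. The resulting variable has mean $e^{-\beta|D|}$. Its variance is at most $C/|\Lambda_n|$, since the indicators at distance greater than $\operatorname{diam}D$ are independent. As $\sum n^{-d}<\infty$, Chebyshev's inequality and Borel–Cantelli give (5.2).

For (5.3), apply Lemma 1 with $k=1$ and
$$g(\xi,\mathbf x)=|\Lambda_n|^{-1}\,\mathbb 1\big(\xi\in\Lambda_n,\ \mathbf x\cap(\xi+D)=\emptyset\big).$$
Here $g\lambda=\beta g$, so $S(\mathbf X)=\nu_n(D)$, $A(\mathbf X)=\beta\mu_n(D)$ and $v=\beta$. Adding a point $\xi$ affects only the terms of $S$ and the integrand of $A$ at locations in $\xi-D$. By the packing bound, $S$ is bounded and we may take $c=C/|\Lambda_n|$. The resulting probabilities are summable, which proves (5.3).

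Now put $D_u=B(o,R)\cup B(u,R)$. By Condition W, uniformly in $\|u\|\le R$,
$$\widehat C_n(u)=(1+o(1))\,\nu_n(D_u),\qquad\widetilde C_n(u)=\mu_n(D_u)+o(1).$$
Fix $0<\delta<R/2$ and cover $K_0$ by finitely many balls $B(a,\delta)$ with $a\in K_0$. For one such ball let
$$D^\pm=B(o,R)\cup B(a,R\pm2\delta).$$
Let $t\in K_0\cap B(a,\delta)$ and $\|u-t\|\le\rho b_n\le\delta$. Then $D_t$ and $D_u$ both lie between $D^-$ and $D^+$. By monotonicity and (5.3), both $\widehat C_n(t)/\beta$ and $\widetilde C_n(u)$ belong to the interval
$$\big[\mu_n(D^+)-o(1),\ \mu_n(D^-)+o(1)\big],$$
where the error terms do not depend on $t$ or $u$.

By (5.2), the left endpoint is at least $e^{-\beta|B(o,3R)|}-o(1)$. This proves the first assertion. Again by (5.2),
$$\mu_n(D^-)-\mu_n(D^+)\le1-\mu_n(D^+\setminus D^-)\le\beta|D^+\setminus D^-|+o(1)\le C\delta+o(1),$$
with $C$ independent of $\delta$. Letting $\delta\to0$ along a sequence proves the second assertion. ∎

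### 5.4 Proof of Theorem 1

Since $\int K_n=1$,
$$A_n(t)-\beta V(t)\widehat C_n(t)=\beta\int K_n(u-t)\Big[\beta\widetilde C_n(u)\big(V(u)-V(t)\big)+V(t)\big(\beta\widetilde C_n(u)-\widehat C_n(t)\big)\Big]du.$$
Only $\|u-t\|\le\rho b_n$ contributes. The first term in the bracket tends to $0$ uniformly, because $V$ is continuous at every point of the compact set $K_0$. The second does so almost surely by Proposition 2. Together with Proposition 1, this gives
$$\sup_{K_0}|\widehat J_n-\beta V\widehat C_n|\to0\quad\text{almost surely.}$$
Now divide by $\widehat C_n$, which is eventually bounded away from $0$ on $K_0$. ∎

**Remark.** The logarithm was used only for the union bound over the net. Under the printed conditions $b_n\to0$ and $nb_n\to\infty$, the same proof gives $\widehat V_n(t)\to\beta V(t)$ in probability at each $t\in K_0$.

## 6 Appendix

### 6.1 Poisson domination

The following standard comparison is due to Georgii and Küneth [7]. For this form in infinite volume, see [9, Lemma 5.3].

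**Proposition 4.** *A Gibbs point process on $\mathbb R^d$ with Papangelou conditional intensity at most $\beta$ can be coupled with a Poisson process of intensity $\beta$ that contains it almost surely.*

### 6.2 Proof of Proposition 3

This argument is not used in the proof of Theorem 1. We work along a subsequence on which $(nb_n)^d\le H\log n$ for a constant $H$.

*Resampling.* Fix a ball $U\subset K_0$ with $U\cap(-U)=\emptyset$, and tile $\mathbb R^d$ by cubes of side $10R$. Call a cube with centre $a$ *good* if it contains exactly two points of $\mathbf X$, of the form $\xi$ and $\xi+u$ with $\xi\in B(a,R)$ and $u\in U$. Cubes are good independently, with the same positive probability. So for every small enough $\gamma>0$, with probability tending to one, $\Lambda_n$ contains at least $N=\lceil\gamma n^d\rceil$ good cubes.

On this event, select the first $N$ of them in a fixed order. Condition on which cubes are good, on their points $\xi$, and on the configuration outside the selected cubes. The selected displacements $u_1,\dots,u_N$ are then independent and uniform on $U$. Replace them by independent copies $u_1',\dots,u_N'$, and change nothing off the event. The new process $\mathbf X'$ has the same law as $\mathbf X$. Primes will denote quantities computed from $\mathbf X'$.

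Each selected point has its partner within distance $R$ and is at distance at least $3R$ from all other points. Hence $\widehat C_n'=\widehat C_n$ on $K_0$, and only the terms of the selected pairs change in $\widehat J_n$. The packing bound also gives $\widehat C_n\le C$ on $K_0$.

*An empty ball.* Choose $m\ge b_n^{-d}/C$ disjoint balls of radius $\rho b_n$ inside $U$. Each is missed by all the $u_i$ with probability $q=(1-p)^N$, where $p=|B(o,\rho b_n)|/|U|$. We have $Np\le C\gamma H\log n$, with $C$ independent of $\gamma$. Fix $\gamma$ so small that $q\ge1/n$ for large $n$. Then $mq\ge n^{d-1}/(CH\log n)\to\infty$.

Two given balls are both missed with probability $(1-2p)^N\le q^2$. So the number of missed balls has mean $mq$ and variance at most $mq$. With probability tending to one, some ball is missed. Let $\tau$ be the centre of the first one.

*The discrepancy.* The selected pairs contribute nothing to $\widehat J_n(\tau)$; for the reversed pairs this holds because $-u_i\notin U$. Therefore
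$$\widehat J_n'(\tau)-\widehat J_n(\tau)\ge n^{-d}\sum_{i=1}^NK_n(u_i'-\tau).$$
Given $\tau$, the right side has mean at least $\gamma/|U|$ and variance $O((nb_n)^{-d})$, which tends to $0$. So it exceeds $\gamma/(2|U|)$ with probability tending to one. On that event,
$$\sup_{K_0}|\widehat V_n-\beta|+\sup_{K_0}|\widehat V_n'-\beta|\ge\min\Big(\beta,\ \frac{\gamma}{2C|U|}\Big),$$
where the term $\beta$ covers the case $\widehat C_n(\tau)=0$. The two suprema have the same law, so they cannot tend to $0$ in probability. ∎
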